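# An Elementary Proof of the Regret Bound for Future Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Future Gradient Descent (FGD) handles temporal distribution shift by training a model on a forecast of the next gradient. The main theorem of Ye et al. (2022) states that the local regret of FGD is within $O(\sqrt{\log b/T})$ of the bound for the best fixed forecaster that mixes $b$ past gradients. We give a short, self-contained proof of this theorem for the same algorithm, assumptions and learning rates. The only estimate on the exponential function is $1+x\le e^x$, and it is used once. The proof needs neither the mirror descent analysis of the original nor the Hoeffding, Taylor or chord estimates of the textbook alternatives.

## 1 Introduction

A recommendation model is fitted to past data and then serves users whose behavior has already changed. Ye et al. (2022) address this mismatch with FGD, which learns to forecast the gradient of the next loss. Their main result (their Theorem 2) shows that learning the forecaster online costs little compared with knowing the best one in advance.

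The substance of that result is a regret bound for the exponentiated gradient update of the forecaster. The usual proofs of such bounds fall into two groups: 1. The *divergence-based* proofs, including that of Ye et al., treat the update as mirror descent. They combine an optimality condition and the three-point identity with the strong convexity of negative entropy, which is Pinsker's inequality (Orabona, 2019); 2. The *potential-based* proofs, which are shorter, bound the total unnormalized weight from above and below. The upper bound comes from Hoeffding's lemma or from several estimates on the exponential (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006; Arora et al., 2012).

In this paper, we work with the logarithm of the ratio of two consecutive *normalized* weights. The linearized regret of a round is a difference of two averages of this log-ratio. One average telescopes. The other is bounded by a difference of squares, because both weight vectors sum to one. The decomposition is classical (Section 5), and the simplification lies in the second step.

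**Notation.** We write $[b]=\{1,\dots,b\}$ and let $S_b$ be the set of probability vectors in $\mathbb R^b$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. Logarithms are natural.

## 2 Problem and Background

**Temporal Domain Generalization.** In round $t\in[T]$ a learner commits to a parameter $\theta_t\in\Theta$. It then receives a dataset, which defines a differentiable and possibly non-convex loss $r_t$. We set $r_s\equiv0$ for $s\le0$. Given a window size $w\ge1$, the parameter $\theta_t$ is evaluated on
$$u_{w,t}(\theta)=\frac1w\sum_{i=0}^{w-1}r_{t-i}(\theta).$$

**Batch Update.** The only term of $u_{w,t}$ that is unknown when $\theta_t$ is chosen is $r_t$. Batch Update trains on $u_{w,t-1}$ and so substitutes $r_{t-w}$ for it (Hazan et al., 2017). FGD learns a substitute instead.

## 3 Method

We recall the version of FGD to which the theorem applies (Ye et al., 2022, Appendix B).

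**Gradient Generator.** For $\phi=(a_1,\dots,a_b)$, the forecasts of $\nabla r_t$ and $\nabla u_{w,t}$ are
$$m(\theta;\phi,t)=\sum_{i=1}^b a_i\nabla r_{t-i}(\theta),\qquad 
\bar m(\theta;\phi,t)=\frac1w\Big(m(\theta;\phi,t)+\sum_{i=1}^{w-1}\nabla r_{t-i}(\theta)\Big).$$

**Algorithm 1 (FGD).** Fix a learning rate $\eta_\phi$ and a tolerance $\delta>0$. Start from any $\theta_1$ and from $\phi_1=(1/b,\dots,1/b)$. In round $t$:

1. Deploy $\theta_t$, observe $r_t$, and form $h_t(\phi)=\|\nabla r_t(\theta_t)-m(\theta_t;\phi,t)\|^2$.
2. With $\ell_t=\nabla h_t(\phi_t)$, set
$$\phi_{t+1,i}=\frac{\phi_{t,i}\,e^{-\eta_\phi\ell_{t,i}}}{Z_t},\qquad Z_t=\sum_{j=1}^b\phi_{t,j}\,e^{-\eta_\phi\ell_{t,j}}.\tag{1}$$
3. Take descent steps along $-\bar m(\cdot\,;\phi_{t+1},t+1)$ until its norm is below $\delta$. Call the resulting point $\theta_{t+1}$.

As in Ye et al., the guarantee concerns runs in which step 3 stops, since otherwise the iterates are undefined. All we use about that step is
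$$\|\bar m(\theta_t;\phi_t,t)\|\le\delta\qquad\text{for all }t\in[T].\tag{2}$$
This also holds for $t=1$, where $\bar m$ vanishes.

## 4 Theory

### 4.1 Local Regret

Performance is measured by the average $w$-local regret of Hazan et al. (2017),
$$\mathfrak R_w(T)=\frac1T\sum_{t=1}^T\|\nabla u_{w,t}(\theta_t)\|^2.$$
The benchmark is the forecast error of the best fixed generator,
$$Q(T;m^*)=\min_{\phi\in S_b}\frac1T\sum_{t=1}^T\sup_\theta\|\nabla r_t(\theta)-m(\theta;\phi,t)\|^2.$$
Ye et al. define $Q$ with the factor $1/T$ in their Theorem 1 but omit it in the display of their Theorem 2. We keep the factor. This gives the stronger statement, and it is the one their proof establishes.

### 4.2 Regret Bound of FGD

**Theorem 1** (Ye et al., 2022, Theorem 2). *Suppose that $\|\nabla r_t(\theta)\|\le M$ for all $t$ and $\theta$, where $0<M<\infty$. For every $c>0$, Algorithm 1 with $\eta_\phi=c\sqrt{(\log b)/(TM^4)}$ satisfies*
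$$\mathfrak R_w(T)\le2\delta^2+\frac2{w^2}\left(Q(T;m^*)+\Big(\frac1c+64c\Big)M^2\sqrt{\frac{\log b}{T}}\right).$$

The complete proof is in Appendix A and relies on no cited result. It places no restriction on $b$, $w$, $T$ or $c$. The original statement writes the last term as $O(M^2\sqrt{\log b/T})$. We have not optimized the constant: in place of $64$, the original calculation gives $32$ and Hoeffding's lemma gives $8$.

The same calculation also covers the regime $Q(T;m^*)=O(1/T)$, which Ye et al. use to motivate forecasting. There a constant learning rate gives a faster rate.

**Proposition 1.** *Under the assumption of Theorem 1, Algorithm 1 with $\eta_\phi=1/(32M^2)$ satisfies*
$$\mathfrak R_w(T)\le2\delta^2+\frac2{w^2}\left(2Q(T;m^*)+\frac{64M^2\log b}{T}\right).$$

**Comparison with other proofs.** Each analysis below yields Theorem 1 up to the constant. All of them reduce the local regret to $\sum_t h_t(\phi_t)$, bound $\ell_t$, linearize $h_t$ and telescope. They differ in what is needed to control the error of one update.

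| Analysis | Tools for the error of one update |
|---|---|
| Ye et al. (2022) | Variational form of (1), its optimality condition, the three-point identity, and the inequalities of Pinsker, Hölder and Young |
| Cesa-Bianchi and Lugosi (2006) | Hoeffding's lemma |
| Freund and Schapire (1997) | Rescaling the losses to $[0,1]$, a chord bound for $e^{-\eta x}$, then $1+x\le e^x$, then a comparison of $\eta$ with $1-e^{-\eta}$ |
| Arora et al. (2012); Hazan (2022) | The Taylor bound $e^{-x}\le1-x+x^2$ on a restricted range, then $1+x\le e^x$ |
| This paper | $1+x\le e^x$, once |

The saving over the original proof is substantial. The textbook proofs are already short, so the saving over them is modest: the tangent-line inequality suffices alone, and no further estimate has to be proved or quoted.

## 5 Related Work

**Exponentiated Gradient.** The update (1) is due to Kivinen and Warmuth (1997). Our telescoping sum is their relative entropy measure of progress, written one coordinate at a time. Proposition 1 is a vector-valued version of their type of relative loss bound for the square loss. The equality in (5) below is also standard. It is the split into mix-loss regret and mixability gap described by de Rooij et al. (2014), who bound the gap with the inequalities of Hoeffding and Bernstein.

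**Stability and Differential Privacy.** Lemma 1 says that two distributions whose log-ratio is at most $D$ in absolute value have relative entropy at most $D^2$. The statement is not new. Dwork et al. (2010) prove the bound $D(e^D-1)$, and Bun and Steinke (2016) prove the sharper bound $D^2/2$. Our proof amounts to averaging the classical inequality $(1-x^2)e^x\le1+x$ for $|x|\le1$ (Motwani and Raghavan, 1995, Appendix B). We do not know an earlier regret analysis that applies it to the normalized log-ratios, though so short an argument may be folklore.

Bounded ratios of consecutive iterates also drive the analyses of Kalai and Vempala (2005) and Abernethy et al. (2019); see Hartline (2026) for a recent exposition. Those analyses need a separate regret bound for a learner that sees one round ahead, which is not needed here.

**Local Regret.** The passage from forecast error to local regret at the end of Appendix A is the argument of Ye et al. (2022, Theorem 1), which builds on Hazan et al. (2017). We include it in full.

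## 6 Conclusion

We reproved the regret bound of FGD by following the log-ratio of consecutive weights. A telescoping sum and a difference of squares replace the mirror descent analysis, at the cost of a larger numerical constant.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $p,q\in S_b$ have positive entries, and put $d_i=\log(q_i/p_i)$. Then $-\langle d,p\rangle\le\|d\|_\infty^2$.*

*Proof.* If $\|d\|_\infty\ge1$, then $-\langle d,p\rangle\le\|d\|_\infty\le\|d\|_\infty^2$. Otherwise $1+d_i>0$, and $e^{-d_i}\ge1-d_i$ gives
$$p_i(1+d_i)=q_ie^{-d_i}(1+d_i)\ge q_i(1-d_i^2).$$
Summing over $i$ yields $1+\langle d,p\rangle\ge1-\|d\|_\infty^2$. ∎

**Proof of Theorem 1.** Write $\eta=\eta_\phi$, and let $\phi^*$ attain the minimum in $Q(T;m^*)$, so that $\sum_t h_t(\phi^*)\le TQ(T;m^*)$. If $b=1$, then $\phi_t=\phi^*$ and (7) below is immediate. We therefore derive (7) for $b\ge2$, where $\eta>0$.

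We have $\ell_{t,i}=2\langle m(\theta_t;\phi_t,t)-\nabla r_t(\theta_t),\nabla r_{t-i}(\theta_t)\rangle$ and $\|m(\theta_t;\phi_t,t)\|\le M$. By Cauchy–Schwarz,
$$\|\ell_t\|_\infty\le2M\sqrt{h_t(\phi_t)}\le4M^2.\tag{3}$$
All weights are positive, so we can define
$$d_{t,i}=\log\frac{\phi_{t+1,i}}{\phi_{t,i}}=-\eta\ell_{t,i}-\log Z_t.$$
Since $Z_t$ is an average of the numbers $e^{-\eta\ell_{t,j}}$, we have $|\log Z_t|\le\eta\|\ell_t\|_\infty$. The two expressions for $d_{t,i}$ thus give
$$\sum_{t=1}^Td_{t,i}=\log(b\,\phi_{T+1,i})\le\log b,\qquad\|d_t\|_\infty\le2\eta\|\ell_t\|_\infty.\tag{4}$$

The function $h_t$ is a convex quadratic. The entries of $\phi_t-\phi^*$ sum to zero, so $\log Z_t$ cancels in the equality below. With Lemma 1 for $p=\phi_t$ and $q=\phi_{t+1}$, we get
$$\eta\big(h_t(\phi_t)-h_t(\phi^*)\big)\le\eta\langle\ell_t,\phi_t-\phi^*\rangle=\langle d_t,\phi^*\rangle-\langle d_t,\phi_t\rangle\le\langle d_t,\phi^*\rangle+\|d_t\|_\infty^2.\tag{5}$$
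Summing over $t$ and using (4),
$$\sum_{t=1}^Th_t(\phi_t)\le TQ(T;m^*)+\frac{\log b}{\eta}+4\eta\sum_{t=1}^T\|\ell_t\|_\infty^2.\tag{6}$$
By (3), the last term is at most $64\eta M^4T$. The choice of $\eta$ then gives
$$\frac1T\sum_{t=1}^Th_t(\phi_t)\le Q(T;m^*)+\Big(\frac1c+64c\Big)M^2\sqrt{\frac{\log b}T}.\tag{7}$$

Finally, by definition,
$$\nabla u_{w,t}(\theta_t)=\bar m(\theta_t;\phi_t,t)+\frac1w\big(\nabla r_t(\theta_t)-m(\theta_t;\phi_t,t)\big).$$
From (2) and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ we obtain
$$\mathfrak R_w(T)\le2\delta^2+\frac2{w^2}\cdot\frac1T\sum_{t=1}^Th_t(\phi_t).\tag{8}$$
Substituting (7) into (8) proves the theorem. ∎

## Appendix B. Proof of Proposition 1

The derivations of (3), (6) and (8) hold for every $b\ge1$ and $\eta>0$. For $\eta=1/(32M^2)$, the first inequality in (3) bounds the last term of (6) by $\frac12\sum_t h_t(\phi_t)$. Rearranging gives
$$\sum_{t=1}^Th_t(\phi_t)\le2TQ(T;m^*)+64M^2\log b,$$
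and (8) completes the proof. ∎
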